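# Cell-Probe Lower Bounds for Dynamic Optimality and Search-Optimality Against Pointer Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Chawla and Kalai showed that an online algorithm with unlimited time can search using a number of comparisons proportional to the total cost of the best offline binary search tree. Their argument only counts executions, so it applies equally to the best offline *pointer machine*. We show that against this benchmark no fast dictionary has such a guarantee. Our bounds are unconditional and amortized. They hold for randomized comparison-based dictionaries in the cell-probe model, and hence on the word RAM.

There are two theorems. First, for every constant $c\ge1$ there is a distribution on sequences of quasi-polynomial length over $n$ keys that an offline pointer machine, with quasi-polynomial memory, serves in $O(1)$ steps per search. On these sequences, every dictionary making $\log^c n$ probes per search, to cells of up to $n$ bits, needs $\log_2 n-o(1)$ comparisons per search. So the $\Theta(\log n)$ competitive ratio of plain binary search is the best possible. Second, if the offline machine has only $O(n)$ nodes and the cells have polylogarithmic size, the ratio is still $\Omega(\log n/(\log\log n)^4)$. Neither theorem bears on the original conjecture, whose benchmark is a search tree.

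## 1 Introduction

Sleator and Tarjan [ST85] conjectured that one online search tree can serve every access sequence within a constant factor of the best offline search tree. Ratios at or near $O(\log\log n)$ are now known for Tango trees [DHIP07], Greedy [Lew26] and splay trees [CHH+26]. Behind the conjecture lies a broader hope, that a single dictionary might exploit every pattern that any linked structure can exploit. The usual way to make this precise is to replace the offline tree by an offline pointer machine (see, for instance, [Dem12]).

Blum, Chawla and Kalai [BCK03] separated the task of predicting accesses from the task of acting on the predictions quickly. They disposed of the first task with the following theorem. All logarithms are binary.

**Theorem 1.1 (Theorem 4.2 of [BCK03]).** *Let $p$ be a distribution on access sequences of length $m$. Some online algorithm, rebuilding its search tree for free between accesses, has search cost at most $m+\log(1/p(X))$ on each sequence $X$.*

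A pointer machine has a constant number $I$ of possible instructions. If $\mathrm{OPT}(X)$ is its optimal offline cost, then at most $I^k$ sequences have $\mathrm{OPT}(X)=k$. Taking $p(X)$ proportional to $(2I)^{-\mathrm{OPT}(X)}$ gives an online algorithm that makes $O(\mathrm{OPT}(X))$ comparisons. Thus *dynamic search-optimality* holds against all pointer machines, and no argument that counts only comparisons can refute dynamic optimality against them.

This algorithm is extremely slow. For trees, [BCK03] ask whether search-optimality can be achieved efficiently, and whether it can be upgraded to a bound on total cost. We answer both questions in the negative for the pointer machine benchmark, where we take "efficient" to mean that the time per search is bounded in terms of $n$. The online algorithm may use arrays, hashing, randomness and free computation. We charge it only for comparisons and memory accesses, which are called *probes*.

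Our first result (Theorem 3.1) is tight. For every large enough time budget $\tau\ge\log n$, there is a distribution on sequences of length $m=2^{\tau^{O(1)}}$ with $\mathrm{OPT}=O(m)$. On it, any dictionary making $\tau$ probes per search needs $\log n-6/\tau$ comparisons per search, whereas binary search needs at most $\lceil\log n\rceil$. The offline machine uses $O(m)$ nodes. The separation is not caused by a shortage of memory: the dictionary may have cells of $2^\tau$ bits, and so can store the whole history.

Our second result (Theorem 4.1) limits the offline machine to $O(n)$ nodes, and already applies to sequences of length at most $n$. For polylogarithmic cell size, the offline cost is $O((\log\log n)^3)$ per search and the online cost is $\Omega(\log n/\log\log n)$.

The closest earlier separations confine the online algorithm to a particular structure. For lists whose visited prefix can be rearranged, see [Mun00, MR00]. Fredman [Fre11] proved a ratio of $\Omega(\log n)$ for unordered binary trees. Munro, Peng, Wild and Zhang [MPWZ19] proved $\Omega(\sqrt{\log n})$ for tournament trees with any number of fingers. At the other extreme, an offline RAM is trivially unbeatable, because it can write the sequence into an array [Iac13]. Even search-optimality fails against that benchmark. We know of no earlier superconstant bound for an online RAM against a benchmark for which search-optimality holds.

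Our sequences consist of values of random polynomials. Polynomials are cheap to evaluate in batches and expensive to evaluate one point at a time. The difficulty is that the offline machine pays $w$ steps just to select a $w$-bit evaluation point, and the standard static lower bounds do not exceed $w$ probes for a $w$-bit query. We therefore use each point for many polynomials, which are replaced at very different rates. The offline machine pays for the point once, while the online costs add up.

The analysis uses the chronogram method of Fredman and Saks [FS89] and cell sampling [Sie04, PTW10]. Larsen first combined the two [Lar12a], and he also applied them to polynomial evaluation [Lar12b]. The idea of using Chebyshev polynomials to handle queries with short answers is due to Larsen, Weinstein and Yu [LWY18]. Other borrowed tools are credited where they appear.

## 2 Dictionaries and Pointer Machines

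The keys are $0,\dots,n-1$. An access sequence $X$ is a list of $m$ keys.

A *dictionary* has $2^W$ memory cells of $W$ bits each, with arbitrary initial contents. It handles a search for $x$ by following a finite decision tree. At an internal node it does one of two things:

- It *probes* a cell, reading it and possibly overwriting it.
- It makes a *comparison*, which we allow to be any yes/no question about $x$.

At a leaf it names $x$, and it must always be right. The tree may depend on $n$, on $m$, on the index of the search, and on random coins tossed in advance. Anything else the dictionary remembers must be kept in its cells. Its *total cost* is the number of probes plus the number of comparisons. A comparison-based word RAM program is such a dictionary, with total cost at most a constant times its running time.

**Observation 2.1.** *Fix the coins and the searches so far. Among the $n^h$ possibilities for the next $h$ keys, at most $2^b$ are served with at most $b$ comparisons in total.*

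*Proof.* The answers to the comparisons determine the run, including the keys it names and the point where it ends. So the answer strings form a prefix-free code. ∎

An *offline pointer machine* has a constant number of registers, and nodes with a constant number of pointer fields. Any sufficiently large absolute constants will do. It starts with a pointer to a balanced search tree that has one node for each key. An instruction copies a register, loads or stores a field of the node held in a register, creates a node, or *reports* the key node held in a register. We write $\mathrm{OPT}(X)$ for the length of the shortest instruction string whose reports spell $X$. The string is chosen with full knowledge of $X$, just as the rotations of an offline tree are. Note that $\mathrm{OPT}(X)\ge m$.

### 2.1 Structural preliminaries

Let $q$ be an odd prime and let $F=\{0,\dots,q-1\}$ be the field of order $q$. The offline machine represents $F$ by $q$ nodes, kept both in a list and in a balanced tree. It can *fetch* a pointer to any element in $O(\log q)$ steps. For each operation $\circ\in\{+,-,\times\}$ it builds a table, in which row $a$ is a list of pointers to $a\circ0,\dots,a\circ(q-1)$. This setup costs $O(q^2\log q)$.

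We use fast multipoint evaluation [GG13, Theorem 8.23 and Corollary 10.8]. For $k\ge4$ there is a circuit of $O(k\log^2k\log\log k)$ gates, using $+,-,\times$ and constants, that maps $k$ coefficients and $k$ points to the $k$ values of the polynomial. The next lemma runs this circuit using Schönhage's idea of performing table lookups in batches [Sch80].

**Lemma 2.1.** *Let $4\le k\le q$ and $G\ge q^2$. Suppose the machine has done the setup and holds a list of $G$ groups, each consisting of pointers to $k$ coefficients and $k$ points. Then it can produce a list of pointers to the $Gk$ values, in order, in $O(Gk\log^2k\log\log k)$ steps.*

*Proof.* Represent each wire of the circuit by a list of $G$ pointers, one for each group. The input wires are formed in $O(Gk)$ steps by dealing the input out cyclically, and the outputs are collected in the same way. Keep the wires in a balanced tree, so that each can be found in $O(\log q)$ steps. It suffices to evaluate one gate in $O(G)$ steps.

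A constant is fetched once and copied. For a gate $\circ$, make a list of $G$ records, each pointing to its two operands $a$ and $b$. Also push each record onto a bucket attached to the node $a$.

Now take each $a\in F$ in turn. Walk along row $a$ of the table and the list of field nodes together, storing a pointer to $a\circ b$ in a scratch field of each node $b$. Then empty the bucket of $a$. Each record in it reads its result from the scratch field of its second operand. The total is $O(G+q^2)=O(G)$ steps. ∎

### 2.2 Layered sequences

Both of our adversaries follow one scheme, with integer parameters $K$, $h$ and $\gamma$.

The sequence consists of $\rho$ *rounds*. A round consists of $K$ *phrases*, and a phrase consists of $h$ keys. So $m=\rho Kh$. Put
$$L_i=\gamma^{2i},\qquad k_i=\gamma^{2i-1},$$
and let $\rho$ be a multiple of $L_K$. For $0\le i\le K$, divide the rounds into consecutive *$i$-blocks* of $L_i$ rounds each.

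For $i\ge1$, every $i$-block has a *secret*, which is a uniformly random element of $F^{k_i}$. Every round has a random *seed*. All secrets and seeds are independent. Phrase $i$ of a round is a function of the round's seed and of the secret of the $i$-block containing the round.

Consider a dictionary that makes at most $\tau m$ probes in expectation, where $\tau$ is a positive integer. Choose a positive integer $\lambda$ and set
$$t=\lambda\tau h,\qquad T=Kt.$$
Our parameters will always satisfy
$$\gamma\ge36\,WT.\tag{1}$$

Let $A_{r,i}$ be the set of cells probed between the start of the $i$-block containing round $r$ and the start of round $r$. Then $\emptyset=A_{r,0}\subseteq A_{r,1}\subseteq\dots\subseteq A_{r,K}$. When discussing phrase $i$ of round $r$, we write
$$k=k_i,\qquad D=A_{r,i-1},\qquad C=A_{r,i}\setminus A_{r,i-1}.$$
Call this phrase *typical* in an execution if the following hold:

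1. $|C|\le T\gamma k$.
2. $|D|\le Tk/\gamma$.
3. Round $r$ makes at most $T$ probes.
4. Round $r$ probes at most $t$ distinct cells of $C$.

**Lemma 2.2.** *A uniformly chosen phrase of a random execution is typical with probability at least $1-4/\lambda$.*

*Proof.* A random round makes at most $\tau Kh=T/\lambda$ probes in expectation. So a random $j$-block makes at most $L_jT/\lambda$, and this bounds the expectation of $|A_{r,j}|$. Since $L_i=\gamma k$ and $L_{i-1}=k/\gamma$, Markov's inequality shows that each of the first three conditions fails with probability at most $1/\lambda$.

For fixed $r$, the sets $C$ belonging to the $K$ values of $i$ are disjoint. Hence the quantity in condition 4 has expectation at most $T/(\lambda K)=t/\lambda$, and Markov's inequality applies again. ∎

To *isolate* phrase $i$ of round $r$, we fix the dictionary's coins and all secrets and seeds, with two exceptions. These are the seed of round $r$ and the secret $R$ of the $i$-block containing it. After isolation:

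- The memory $M_0$ at the start of that $i$-block is fixed.
- The memory $M$ at the start of round $r$, and the sets $C$ and $D$, depend only on $R$. Outside $C\cup D$, the memories $M$ and $M_0$ agree.
- Phrases $1,\dots,i-1$ of round $r$ depend only on the seed.

Call $R$ *light* if conditions 1 and 2 hold. For $H\subseteq C$, let $M_H$ be the memory that agrees with $M$ on $D\cup H$ and with $M_0$ elsewhere. Thus $M_C=M$.

**Observation 2.2.** *Run the dictionary on the same keys from $M$ and from $M_H$. If either run probes no cell of $C\setminus H$, then the two runs are identical.*

This holds because the two memories differ only on $C\setminus H$.

A *sample* $C'$ contains each cell of $C$ independently with probability $p=\gamma^{-2}$. It is *small* if $|C'|\le s$, where $s=6Tk/\gamma$. Its *sketch* consists of the two sets $D$ and $C'$, together with their contents in $M$. The sketch determines $M_H$ for every $H\subseteq C'$.

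**Lemma 2.3.** *If $R$ is light, the sample is small with probability at least $1-2^{-6T}$. At most $2^k$ different sketches arise from light secrets and small samples.*

*Proof.* We have $p|C|\le s/6$ and $s\ge6T$. Therefore
$$\Pr[|C'|\ge s]\le\binom{|C|}{s}p^s\le(e/6)^s\le2^{-6T}.$$
A sketch of the stated kind consists of two lists, each with at most $s$ address–content pairs. By (1), the number of possibilities is at most $(2^{2W}+1)^{2s}\le2^{6Ws}\le2^k$. ∎

## 3 A Tight Lower Bound

### 3.1 Adversary A

Let $\tau\ge\log n$ be an integer. Put
$$K=\tau^{10},\qquad h=\tau^{33},\qquad w=Kh=\tau^{43},\qquad\gamma=4^\tau.$$
Choose a prime $q$ with $2^w\le q\le2^{w+1}$, and let $m_0=Kh\,q^2L_K$. For large $\tau$ we have $2^\tau\le m_0\le2^{\tau^{44}}$, as well as $n^h\le q$ and $k_K\le q^{1/8}$. The adversary builds a layered sequence in this way:

1. It reads the secret of each $i$-block as a polynomial over $F$ of degree less than $k_i$.
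2. It gives each round a uniformly random seed $z\in F$.
3. For $i=1,\dots,K$, it takes the polynomial $P$ of the current $i$-block and requests the $h$ base-$n$ digits of $P(z)\bmod n^h$.

For $u\in F$, we call the digits of $u\bmod n^h$ the *phrase of $u$*.

**Theorem 3.1.** *There are absolute constants $c_0$ and $\tau_0$ such that the following holds for all $n\ge2$, all integers $\tau\ge\max(\tau_0,\log n)$, and every multiple $m$ of $m_0$.*

*(a) Every sequence $X$ of length $m$ produced by Adversary A has $\mathrm{OPT}(X)\le c_0m$.*

*(b) If a dictionary with $W\le2^\tau$ makes at most $\tau m$ probes in expectation against Adversary A, then it makes at least $m(\log n-6/\tau)$ comparisons in expectation.*

The plan for (b) is to show that the dictionary behaves almost identically on the true phrase and on a random one. Lemma 3.1 says that a fixed bounded test almost never tells them apart. Lemma 3.2 will let us approximate the dictionary by an average of such tests, one for each sketch.

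For a function $g:F\times F\to\mathbb R$ and a polynomial $P$, define
$$\Delta_g(P)=\mathop{\mathbb E}_{z}\,g(z,P(z))-\mathop{\mathbb E}_{z,u}\,g(z,u),$$
where $z$ and $u$ are independent and uniform in $F$.

**Lemma 3.1.** *Let $k\le q^{1/8}$ be even, and suppose $|g|\le q^{1/8}$ everywhere. For a uniformly random polynomial $P$ of degree less than $k$,*
$$\Pr\big[\,|\Delta_g(P)|>q^{-1/8}\,\big]\le q^{-k/8}.$$

*Proof.* The variables $Y_z=g(z,P(z))-\mathbb E_u\,g(z,u)$ are $k$-wise independent. They have mean zero and absolute value at most $2q^{1/8}$, and their sum is $q\Delta_g(P)$.

Expand the $k$-th power of the sum. A term has expectation zero if some index occurs in it exactly once. Every other term has at most $k/2$ distinct indices, so there are at most $q^{k/2}(k/2)^k$ such terms. Hence
$$\mathbb E\,\Delta_g(P)^k\le q^{-k}\,q^{k/2}(k/2)^k(2q^{1/8})^k=(kq^{-3/8})^k\le q^{-k/4}.$$
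The claim follows from Markov's inequality. ∎

The next lemma is a form of the known small-error approximation of OR [BCWZ99]. We include the short proof.

**Lemma 3.2.** *For integers $1\le t<T$, there is a real polynomial $\varphi$ of degree $d$, with $t\le d\le6\sqrt{Tt}\,\log(T+1)$, such that $\varphi(0)=1$ and*
$$|\varphi(j)|\le(T+1)^{-t-1}\qquad(j=1,\dots,T).$$
*If $d\le T$, then $\varphi(x)=\sum_{\ell=0}^db_\ell\binom x\ell$ with $|b_\ell|\le2^\ell$.*

*Proof.* Let $Q$ be the Chebyshev polynomial of degree $v=\lceil4\sqrt{Tt}\log(T+1)\rceil$, and set
$$\varphi(x)=\prod_{a=1}^t\Big(1-\frac xa\Big)\cdot\frac{Q\big(\frac{T+t-2x}{T-t}\big)}{Q\big(\frac{T+t}{T-t}\big)}.$$
This polynomial has degree $t+v$, equals $1$ at $0$, and vanishes at $1,\dots,t$.

For $t<j\le T$, the product has absolute value at most $T^t$, and the numerator has absolute value at most $1$. For $y\ge1$ we have $Q(y)\ge\frac12(y+\sqrt{y^2-1})^v$. So the denominator is at least
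$$\frac12\bigg(\frac{\sqrt T+\sqrt t}{\sqrt T-\sqrt t}\bigg)^v\ge\frac12\,2^{v\sqrt{t/T}}\ge\frac12(T+1)^{4t}.$$
Thus $|\varphi(j)|\le2(T+1)^{-3t}\le(T+1)^{-t-1}$. Finally, Newton's formula gives $b_\ell=\sum_{j\le\ell}(-1)^{\ell-j}\binom\ell j\varphi(j)$, which has absolute value at most $2^\ell$. ∎

### 3.2 The next phrase looks random

Take a dictionary as in part (b), and set $\lambda=\tau^2$. Then $t=\tau^{36}$ and $T=\tau^{46}$, so (1) holds for large $\tau$. The degree in Lemma 3.2 is $d=O(\tau^{41}\log\tau)$, which is less than $T$. Call a phrase *cheap* if the dictionary serves it with at most $h\log n-\tau$ comparisons.

A sketch does not reveal whether a simulated run has strayed into the unsampled part of $C$. The proof below uses $\varphi$ to cancel the runs that have. The degree of about $\sqrt{Tt}$, for a run of $T$ steps with only $t$ surprises, parallels [LWY18] and the quantum query bound of Lin and Lin [LL16].

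**Lemma 3.3.** *Each phrase is both typical and cheap with probability at most $1/\tau^2$.*

*Proof.* Isolate phrase $i$ of round $r$, and write $P$ for its secret polynomial. In the first three steps, $P$ is a fixed light secret.

*Step 1: the test performed by the dictionary.* Fix $z,u\in F$. For $H\subseteq C$, start round $r$ from the memory $M_H$. Present the phrases $1,\dots,i-1$ determined by $z$, followed by the phrase of $u$. Stop after that phrase, or abort just before probe number $T+1$ if that comes first.

Let $\Pi(H)$ be the set of cells probed by this run. Let $a(H)=1$ if the run is not aborted and its last phrase is cheap, and let $a(H)=0$ otherwise. Define
$$f(z,u)=\begin{cases}a(C)&\text{if }|\Pi(C)\cap C|\le t,\\0&\text{otherwise.}\end{cases}$$
If the actual phrase is typical and cheap when the seed is $z$, then $f(z,P(z))=1$.

The run from $M_C=M$ is part of a genuine execution, whatever $u$ is. By Observation 2.1, at most $n^h2^{-\tau}$ phrases are cheap for each $z$. Each of them is the phrase of at most $\lceil q/n^h\rceil\le2q/n^h$ elements $u$. Therefore
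$$\mathop{\mathbb E}_{z,u}f(z,u)\le2^{1-\tau}.\tag{2}$$

*Step 2: approximating the test.* Keep $z$ and $u$ fixed. Call $H\subseteq C$ *plausible* if $|H|\le t$ and $H\subseteq\Pi(H)$. Put
$$j(H)=|\Pi(H)\cap(C\setminus H)|,$$
which lies between $0$ and $T$.

There are at most $(T+1)^t$ plausible sets. To see this, mark the positions among $1,\dots,T$ at which the run from $M_H$ probes a member of $H$ for the first time. Given only the marks, we can replay the run. When a cell is first probed, we take its contents from $M$ if the cell lies in $D$ or the position is marked, and from $M_0$ otherwise. The replay recovers $H$, because every member of $H$ is probed. There are at most $t$ marks, which gives the bound.

Suppose $H$ is plausible and $j(H)=0$. By Observation 2.2, its run is the run from $M$, so $H=\Pi(C)\cap C$ and $a(H)=a(C)$. Conversely, if $\Pi(C)\cap C$ has at most $t$ elements, the same observation shows that this set is plausible and has $j=0$. Hence $f(z,u)$ is the sum of $a(H)$ over the plausible $H$ with $j(H)=0$. Define
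$$\tilde f(z,u)=\sum_{H\text{ plausible}}a(H)\,\varphi(j(H)).$$
By Lemma 3.2 and the count of plausible sets,
$$|f(z,u)-\tilde f(z,u)|\le1/T.\tag{3}$$

*Step 3: estimating the approximation from a sketch.* Draw a sample $C'$. Put $j'(H)=|\Pi(H)\cap(C'\setminus H)|$ and
$$g(z,u)=\sum_{\substack{H\subseteq C'\\H\text{ plausible}}}p^{-|H|}\,a(H)\sum_{\ell=0}^db_\ell\,p^{-\ell}\binom{j'(H)}{\ell}.$$
The function $g$ has three properties.

First, it is determined by the sketch. The sketch gives $C'$ and every $M_H$ with $H\subseteq C'$. The keys presented in these runs depend only on $z$ and $u$.

Second, $\mathbb E_{C'}\,g(z,u)=\tilde f(z,u)$. The event $H\subseteq C'$ has probability $p^{|H|}$. It is independent of $j'(H)$, which is binomial with parameters $j(H)$ and $p$. The claim follows because $\mathbb E\binom{j'(H)}\ell=p^\ell\binom{j(H)}\ell$.

Third, $g$ is bounded, whether or not the sample is small. Using $2T\le\gamma$, $p=\gamma^{-2}$ and $t\le d$, we get
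$$|g(z,u)|\le(T+1)^tp^{-t}\sum_{\ell=0}^d(2T/p)^\ell\le(2T/p)^{t+d+1}\le\gamma^{9d}.$$
The logarithm of the right side is $O(\tau^{42}\log\tau)$, which is at most $w/8$ for large $\tau$. So $|g|\le q^{1/8}$.

*Step 4: a union bound.* By Lemma 2.3, at most $2^k$ functions $g$ arise from all light secrets and all small samples together. This family of functions is fixed by the isolation. Call $P$ *exceptional* if $|\Delta_g(P)|>q^{-1/8}$ for some $g$ in the family. By Lemma 3.1, a random $P$ is exceptional with probability at most $(2q^{-1/8})^k\le2q^{-1/8}$.

Now let $P$ be light and not exceptional. Since $\Delta$ is linear in the function, (3) and Lemma 2.3 give
$$\Delta_f(P)\le\frac2T+\mathop{\mathbb E}_{C'}\Delta_g(P)\le\frac2T+q^{-1/8}+2^{-6T}\cdot2q^{1/8}\le\frac2T+2q^{-1/8}.$$
Adding (2) bounds $\mathbb E_z f(z,P(z))$. A typical phrase has a light secret, so the probability in the lemma is at most
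$$2^{1-\tau}+\frac2T+4q^{-1/8}\le\frac1{\tau^2}.$$
This holds for every choice of the values fixed by the isolation, so it also holds on average. ∎

*Proof of Thm 3.1.* (a) We have $\rho\ge q^2L_K$ and $m=\rho w$. The machine does the setup of Section 2.1. It also attaches to each $u\in F$ a list of pointers to the keys in the phrase of $u$. Together these cost $O(q^2w+qh\log n)=O(m)$.

It then fetches all seeds and all coefficients, at $O(w)$ steps each. There are $\rho$ seeds and $K\rho/\gamma\le\rho$ coefficients, so this costs $O(m)$.

For each $i$, it divides the rounds into groups of $k_i$ consecutive rounds. Each group lies inside one $i$-block, and there are at least $q^2$ groups. In $O(\rho)$ steps it lists the groups, copying into each one the pointers to its seeds and coefficients. It then applies Lemma 2.1. Since $\log k_i\le4\tau^{11}$, the cost is $O(\rho\log^3k_i)=O(\rho h)$. Over all $i$ this is $O(m)$.

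Finally, it keeps a cyclic list of $K$ cursors into the resulting lists, and reports the phrase of each value in turn. This costs $O(1)$ per key.

(b) By Lemmas 2.2 and 3.3, a random phrase is cheap with probability at most $5/\tau^2$. Since $\log n\le\tau$, the expected number of comparisons per key is at least
$$\Big(1-\frac5{\tau^2}\Big)\Big(\log n-\frac\tau h\Big)\ge\log n-\frac6\tau.\qquad∎$$

**Corollary 3.1.** *Consider a dictionary whose cell size is at most polynomial in $n$ and $\log m$, and let $\beta(n)$ be any function. Each of the following assumptions implies $\alpha=\Omega(\log n)$.*

*(i) On every $X$, its expected total cost is at most $\alpha\cdot\mathrm{OPT}(X)+\beta(n)$.*

*(ii) On every $X$, it makes in expectation at most $\beta(n)\,m$ probes and at most $\alpha\cdot\mathrm{OPT}(X)+\beta(n)$ comparisons.*

*Binary search satisfies both with $\alpha=O(\log n)$.*

*Proof.* Fix $n$, let $\tau$ tend to infinity, and take $m=m_0$. Eventually $W\le2^\tau$ and $\beta(n)\le\tau$. By Theorem 3.1, the dictionary either makes more than $\tau m\ge m\log n$ probes in expectation, or makes at least $m(\log n-6/\tau)$ comparisons. Under (ii), only the second case is possible. Under either assumption,
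$$\alpha c_0+\beta(n)/m\ge\log n-6/\tau.$$
In the limit, $\alpha\ge(\log n)/c_0$. The last statement holds because $\mathrm{OPT}(X)\ge m$. ∎

The proof of Theorem 3.1 uses comparisons only through Observation 2.1. It therefore also applies to an online compressor that sees each key in full and must emit a prefix-free codeword for it before seeing the next. With $\tau$ probes per key, such a compressor emits at least $\log n-6/\tau$ bits per key in expectation. Yet the sequence has an encoding of $O(1)$ bits per key that can be decoded in linear time, namely the offline instruction string.

## 4 Short Sequences and Linear Space

Adversary A relies on a very large field to make batch evaluation cheap. If the offline machine has only $O(n)$ nodes, the field must be small, and polynomials of high degree become too expensive. We therefore split each secret into many polynomials of low degree.

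### 4.1 Adversary B

Fix a constant $c\ge1$ and let $n$ be large. Choose a prime $q$ with $n^{1/4}\le q\le2n^{1/4}$, and regard the elements of $F$ as keys. Put
$$w=\log q,\qquad\kappa=\lceil\log^{c+1}n\rceil,\qquad\gamma=\kappa^2,\qquad K=\Big\lfloor\frac w{2\log\gamma}\Big\rfloor,\qquad h=1.$$
Then $K=\Theta(\log n/\log\log n)$ and $L_K\le q$. Let $J_i=k_i/\kappa$, and note that $J_i$ divides $J_{i+1}$. Let $m_0=Kq^2L_K$, which is $O(n^{3/4}\log n)$ and so at most $n$. The adversary builds a layered sequence in this way:

1. It reads the secret of each $i$-block as $J_i$ polynomials $P_0,\dots,P_{J_i-1}$, each of degree less than $\kappa$.
2. It gives each round a uniformly random seed $(j,z)\in\{0,\dots,J_K-1\}\times F$.
3. For $i=1,\dots,K$, it requests the key $P_{j\bmod J_i}(z)$, using the polynomials of the current $i$-block.

**Theorem 4.1.** *Fix $c\ge1$, let $n$ be sufficiently large, and let $m$ be a multiple of $m_0$. Put $\tau=\lfloor w/(960\log\gamma)\rfloor=\Theta(\log n/\log\log n)$.*

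*(a) An offline pointer machine that keeps $O(n)$ nodes at any time serves every sequence of Adversary B in $O(m(\log\log n)^3)$ steps.*

*(b) If a dictionary with $W\le\log^cn$ makes at most $\tau m$ probes in expectation against Adversary B, then it makes $\Omega(m\log n)$ comparisons in expectation.*

*Hence every dictionary with $W\le\log^cn$ has competitive ratio $\Omega(\log n/(\log\log n)^4)$ against linear-space pointer machines, with any additive term that depends only on $n$. The implied constants may depend on $c$.*

Cell sampling alone is not enough here. All searches that involve one polynomial might pass through the same cell, and the sample would usually miss it. We repair this by adding a few cells for each polynomial. They are chosen by the maximal-link argument familiar from work on sunflowers [ALWZ21].

**Lemma 4.1.** *Let $S$ be a random subset of a finite set $C$, with $|S|\le t$ always, where $t\ge1$. Let $C'$ contain each element of $C$ independently with probability $p>0$. There is a set $H\subseteq C$ with $|H|\le t$ such that, with probability at least $1/11$ over $C'$,*
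$$\Pr_S[S\subseteq H\cup C']\ge\tfrac12(p/t)^t.$$

*Proof.* Put $\theta=p/t$. Let $H$ be maximal under inclusion subject to $\Pr[H\subseteq S]\ge\theta^{|H|}$. The empty set satisfies this condition, and any set that satisfies it has at most $t$ elements. Let $S_1$ and $S_2$ be independent copies of $S\setminus H$ conditioned on $H\subseteq S$. By maximality, $\Pr[U\subseteq S_2]\le\theta^{|U|}$ for every set $U$.

Define $Z=\mathbb E_{S_1}\big[p^{-|S_1|}\,\mathbf 1[S_1\subseteq C']\big]$, which is a function of $C'$. Then $\mathbb EZ=1$, and
$$\mathbb EZ^2=\mathbb E\,p^{-|S_1\cap S_2|}\le\mathop{\mathbb E}_{S_1}\sum_{U\subseteq S_1}(\theta/p)^{|U|}\le(1+1/t)^t\le e.$$
By the Paley–Zygmund inequality, $Z\ge1/2$ with probability at least $1/(4e)>1/11$. In that case $\Pr[S_1\subseteq C']\ge\frac12p^{t-|H|}$. Multiplying by $\Pr[H\subseteq S]\ge\theta^{|H|}$ gives the claim. ∎

Now take a dictionary as in part (b), and set $\lambda=40$. Then $t=40\tau\le w/(24\log\gamma)$ and $T\le\log^2n$. For large $n$, condition (1) holds, and also
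$$3Wt\le\kappa,\qquad(p/t)^t\ge\gamma^{-3t}\ge q^{-1/8}.\tag{4}$$

**Lemma 4.2.** *For each phrase, the probability that it is typical and is served with at most $w/8$ comparisons is at most $3/5$.*

*Proof.* Isolate phrase $i$ of round $r$, and write $J=J_i$. Phrases $1,\dots,i$ depend on $j$ only through $j\bmod J$. So we may treat the seed as uniform in $\{0,\dots,J-1\}\times F$.

Given the secret $R$, let $S_{j,z}$ be the set of cells of $C$ probed during the first $i$ phrases of the round when the seed is $(j,z)$. Call the seed *easy* if $|S_{j,z}|\le t$ and phrase $i$ takes at most $w/8$ comparisons. Call $R$ *weak* if it is light and at least half of the seeds are easy. It suffices to show that at most one tenth of all secrets are weak. We do this by giving weak secrets short descriptions.

Let $R$ be weak. At least $J/3$ indices $j$ have at least $q/4$ easy seeds $(j,z)$. For each such $j$, apply Lemma 4.1 to $S_{j,z}$, with $z$ uniform among its easy values. This gives a set $H_j$.

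Given a sample $C'$, call an easy seed with such an index *resolved* if $S_{j,z}\subseteq H_j\cup C'$. Call $j$ *rich* if it has at least $q^{7/8}/8$ resolved seeds. By Lemma 4.1 and (4), the expected number of rich indices is at least $J/33$. By Lemma 2.3, samples that are not small contribute at most $2^{-6T}J$ to this expectation. So we can fix a small sample with at least $J/40$ rich indices.

Divide $F$ into intervals of length $\lceil16\kappa q^{1/8}\rceil$, the last one possibly shorter. There are at most $q^{7/8}/(8\kappa)$ intervals. So for each rich $j$, some interval contains $\kappa$ values $z$ for which $(j,z)$ is resolved.

The description of $R$ begins with the sketch and the set of rich indices. These have at most $2^k\cdot2^J\le4^k$ possibilities. For each $j$ that is not rich, we give $P_j$ in full, which has $q^\kappa$ possibilities. For each rich $j$ we give the following:

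- The set $H_j$ and its contents in $M$. By (4), there are at most $2^{3Wt}\le2^\kappa$ possibilities.
- An interval, and $\kappa$ resolved values $z$ in it. There are at most $q\,(17\kappa q^{1/8})^\kappa$ possibilities.
- For each of these $z$, the answers to the comparisons made in phrase $i$. There are at most $(2q^{1/8})^\kappa$ possibilities.

For large $n$, the product of these three counts is at most $q^{\kappa/2}$.

The description determines $R$. For a rich $j$ and a listed $z$, run round $r$ from the memory $M_{H_j\cup C'}$. The first $i-1$ phrases are known from the seed. In phrase $i$, answer the comparisons as recorded. By Observation 2.2 this is the true run, so the dictionary names the key $P_j(z)$. The $\kappa$ values obtained in this way determine $P_j$.

Since $\kappa J=k$, there are at most $4^kq^{k-k/80}$ weak secrets. Their fraction among all $q^k$ secrets is at most $(4q^{-1/80})^k$, which is below $1/10$ for large $n$. ∎

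*Proof of Thm 4.1.* (a) The machine treats each stretch of $m_0$ searches separately, and afterwards discards the nodes it has created. A stretch has $\rho_0=q^2L_K$ rounds. The machine does the setup of Section 2.1 and links each field node to its key node. It also builds one node for each $i$ and each residue modulo $J_i$. For $i>1$, this node points to the node for its residue modulo $J_{i-1}$.

For each round, the machine fetches $z$ and the node for $j$. Following pointers from the latter gives all $K$ residues of $j$. It also fetches the $K\rho_0/\gamma\le\rho_0$ coefficients, attaching each polynomial to a list at its residue node, in block order. The cost so far is $O(\rho_0\log n)=O(m_0\log\log n)$.

Now fix $i$. Within each $i$-block, the machine distributes the rounds into buckets according to $j\bmod J_i$, in $O(1)$ steps per round. It pads each bucket with dummy points to a multiple of $\kappa$, which adds at most $\kappa J_i\le L_i$ points to the block. It then cuts the buckets into groups of $\kappa$ points and copies the appropriate coefficients into each group.

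The stretch yields between $\rho_0/\kappa\ge q^2$ and $2\rho_0/\kappa$ groups. Lemma 2.1 evaluates them in $O(\rho_0\log^2\kappa\log\log\kappa)=O(\rho_0(\log\log n)^3)$ steps. A parallel list of back pointers returns each value to its round.

Summing over $i$ and reporting the keys gives $O(m_0(\log\log n)^3)$ steps per stretch. This is $o(n)$, which also bounds the number of nodes created during the stretch.

(b) By Lemmas 2.2 and 4.2, a random search takes more than $w/8$ comparisons with probability at least $1-\frac1{10}-\frac35=\frac3{10}$. Since $w\ge\frac14\log n$, part (b) follows.

Thus every dictionary with $W\le\log^cn$ has expected total cost $\Omega(m\log n/\log\log n)$. The bound on the ratio follows because $m$ may be arbitrarily large. ∎

## 5 Conclusions and open problems

Against pointer machines, the two tasks separated in [BCK03] have different outcomes. The past accesses always contain enough information to search within a constant factor of the offline cost. But a dictionary whose time per search is bounded in terms of $n$ cannot always retrieve that information, even with random access and free computation.

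Three questions remain.

1. Can the factors of $\log\log n$ be removed from Theorem 4.1? A round of Adversary B is specified by $O(\log n)$ bits on average, and we show that it costs $\Omega((\log n/\log\log n)^2)$. This matches the bound of [Lar12a], so a tight result for linear space may need a new cell-probe technique.
2. Does a superconstant cell-probe bound hold when the offline machine must also have bounded in-degree? Lemma 2.1 lets many records point to one node, so our construction does not apply.
3. More generally, which classes of pointer structures between search trees and general pointer machines admit a constant-competitive dictionary on the word RAM?

## References

[ALWZ21] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

[BCK03] A. Blum, S. Chawla, and A. Kalai. Static optimality and dynamic search-optimality in lists and trees. *Algorithmica*, 36(3):249–260, 2003.

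[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Proc. 40th FOCS*, 1999.

[CHH+26] P. Chmel, B. Haeupler, R. Hladík, M. Koucký, A. Roeyskoe, V. Rozhoň, O. Sladký, and R. E. Tarjan. Splay trees are almost dynamically optimal. arXiv:2607.18498, 2026.

[Dem12] E. D. Demaine. Lectures on dynamic optimality. *Advanced Data Structures*, MIT course 6.851, 2012.

[DHIP07] E. D. Demaine, D. Harmon, J. Iacono, and M. Pătraşcu. Dynamic optimality—almost. *SIAM Journal on Computing*, 37(1):240–251, 2007.

[Fre11] M. L. Fredman. On the matter of dynamic optimality in an extended model for tree access operations. In *Proc. WADS*, 2011.

[FS89] M. L. Fredman and M. E. Saks. The cell probe complexity of dynamic data structures. In *Proc. 21st STOC*, 1989.

[GG13] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

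[Iac13] J. Iacono. In pursuit of the dynamic optimality conjecture. arXiv:1306.0207, 2013.

[Lar12a] K. G. Larsen. The cell probe complexity of dynamic range counting. In *Proc. 44th STOC*, 2012.

[Lar12b] K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. In *Proc. 53rd FOCS*, 2012.

[Lew26] M. Lewenstein. Greedy BST is $O(\log\log n)$-competitive. arXiv:2611.35169, 2026.

[LL16] C. Y.-Y. Lin and H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. *Theory of Computing*, 12, 2016.

[LWY18] K. G. Larsen, O. Weinstein, and H. Yu. Crossing the logarithmic barrier for dynamic Boolean data structure lower bounds. In *Proc. 50th STOC*, 2018.

[MPWZ19] J. I. Munro, R. Peng, S. Wild, and L. Zhang. Dynamic optimality refuted – for tournament heaps. arXiv:1908.00563, 2019.

[MR00] C. Martínez and S. Roura. On the competitiveness of the move-to-front rule. *Theoretical Computer Science*, 242:313–325, 2000.

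[Mun00] J. I. Munro. On the competitiveness of linear search. In *Proc. 8th ESA*, 2000.

[PTW10] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. In *Proc. 51st FOCS*, 2010.

[Sch80] A. Schönhage. Storage modification machines. *SIAM Journal on Computing*, 9:490–508, 1980.

[Sie04] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing*, 33:505–543, 2004.

[ST85] D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. *Journal of the ACM*, 32:652–686, 1985.
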